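# Approximate Pure Equilibria against Mean-Field SIS Epidemics: A Tight Bound for Weighted Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each node of a network either buys full protection against a virus at cost $C$, or pays $H>C$ times its infection probability in the mean-field steady state of an SIS epidemic. Pure equilibria of this game have been known only for a few topologies. We determine, within a factor $2.5$, the best approximation to a pure equilibrium that can be guaranteed on all undirected networks with symmetric, link-dependent spreading rates. Every such network has a profile in which no node can reduce its cost by more than the factor $(3H/C)^{1/5}$, and sequential selfish updates with this tolerance always reach one.

The exponent is optimal. For $H/C\ge32$, some networks have no such profile for the factor $\frac12(H/C)^{1/5}$, and it is NP-hard to distinguish them from networks with an exact equilibrium. On unweighted graphs with a single spreading rate, exact pure equilibria can fail for every $C<H$, and no constant factor suffices as $C/H\to0$.

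## I. Introduction

A node that protects itself against a virus also lowers the risk of the other nodes, which may then drop their own protection. The first question about decentralized protection is whether such reactions can come to rest.

Trajanovski, Hayel, Altman, Wang and Van Mieghem [1] formulated this question as a game on a Susceptible-Infected-Susceptible (SIS) epidemic, under the N-intertwined mean-field approximation (NIMFA). They described the pure equilibria on complete and complete bipartite graphs, and gave a heuristic for cliques that share one node. Their method needs a family of graphs with explicit steady states that is closed under node removal.

We study the same game on arbitrary undirected networks. Our contributions are the following.

1. We find an approximate potential function for every network with symmetric rates. It yields a $(3H/C)^{1/5}$-approximate pure equilibrium, whatever the size, topology and rates. The factor approaches $1$ when transmission is spread over many weak links.
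2. With a slightly larger tolerance, selfish updates that start from full protection stop after a number of moves linear in the number of nodes.
3. We prove that the exponent $1/5$ is optimal. For $H/C\ge32$, we construct a network with link-dependent rates and no $\frac12(H/C)^{1/5}$-approximate pure equilibrium. We also prove NP-hardness with this gap.
4. For unweighted graphs, the basic model of [1], exact pure equilibria can fail at every cost ratio $C/H<1$. For small $C/H$, nonexistence and NP-hardness persist up to a factor of order $(\log(H/C))^{1/60}$. We do not determine the exact order in this subclass.

Section II reviews earlier work and Section III recalls the epidemic model. Section IV treats general networks, Section V the ring network behind the lower bound, and Section VI unweighted networks. Section VII concludes. All proofs are in the Appendix.

## II. Related work

NIMFA was introduced in [2], and its steady states are covered by the theory of Lajmanovich and Yorke [3]. Hota and Sundaram [4] pointed out that [1] is limited to special topologies. They obtained a unique equilibrium for general degree distributions by passing to infinitesimal players and the coarser degree-based approximation. In the game of Omić *et al.* [5], nodes choose curing rates instead of a binary action. A survey is given in [6].

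Pure equilibria always exist in two related games: the inoculation game of Aspnes *et al.* [7], where risk is a component size, and the game of Saha *et al.* [9], where it is set by a spectral threshold. Kumar *et al.* [8] showed nonexistence and NP-completeness for hop-limited variants of [7] with node-dependent costs. None of these costs is an endemic infection probability. We know of no earlier guarantee or lower bound for approximate pure equilibria of the game of [1] on general networks.

Several of our tools have precedents. Approximate potentials are used in network design and congestion games [10], [11], and [11] turns nonexistence examples into hardness results. The function $F$ below is the usual Lyapunov function of a symmetric Cohen–Grossberg system [12]. Our ring contains a Hankel matrix with lacunary coefficients. Such matrices are the subject of Paley's inequality, and our test vectors are close in spirit to the Schur test of Fournier and Wagner [13].

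## III. SIS epidemics on networks

A *network* on a set $V$ of $N$ nodes is a symmetric nonnegative matrix $W$ with zero diagonal. The entry $w_{ij}=\beta_{ij}/\delta$ is the infection rate of the link divided by the common curing rate. The network is *unweighted* if all its links have the same rate $\tau$. In intermediate constructions we also allow $w_{ii}>0$, and then speak of a *looped network*.

Write
$$\varphi(x)=\frac{x}{1-x},\qquad f(s)=\varphi^{-1}(s)=\frac{s}{1+s}.$$
If $U\subseteq V$ is the set of unprotected nodes, the NIMFA steady-state equations are
$$\varphi(x_i)=(Wx)_i\quad(i\in U),\qquad x_i=0\quad(i\notin U). \tag{1}$$
The metastable state $v(U)=v^W(U)$ is their largest solution in $[0,1)^V$. On each connected component of $U$, it is the positive solution if there is one, and zero otherwise [3].

Let $x\in[0,1)^V$ vanish outside $U$. It is a *subsolution* if $\varphi(x_i)\le(Wx)_i$ on $U$. It is a *supersolution* if $x_i>0$ and $\varphi(x_i)\ge(Wx)_i$ on $U$. The following facts are standard and also hold with loops.

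**Proposition 1.** *The largest solution $v^W(U)$ exists. It lies above every subsolution and below every supersolution. It is nondecreasing in $U$ and $W$, and continuous in $W$.*

## IV. Game model on a general network

A node that invests in protection pays $C>0$, and a node $i\in U$ pays $Hv_i(U)$. Put $q=C/H$. We assume $q<1$, since otherwise $U=V$ is an equilibrium. We write $U+i$ for $U\cup\{i\}$.

### A. Pure strategies

**Definition 1.** Let $\alpha\ge1$. A change of action by one node is an *$\alpha$-move* if its old cost exceeds $\alpha$ times its new cost. The set $U$ is an *$\alpha$-equilibrium* if no $\alpha$-move exists, that is,
$$v_i(U)\le\alpha q\quad(i\in U),\qquad v_i(U+i)\ge q/\alpha\quad(i\notin U).$$

The case $\alpha=1$ is the pure Nash equilibrium. Let $\alpha^*(q)$ be the infimum of the $\alpha\ge1$ for which every network has an $\alpha$-equilibrium.

### B. Approximate potential

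Let $G(x)=-x-\ln(1-x)$, so that $G'=\varphi$. Define
$$L(x)=\tfrac12x\varphi(x)-G(x)=\sum_{k\ge3}\Big(\frac12-\frac1k\Big)x^k,$$
$$R(x)=x\varphi(x)-G(x)=\sum_{k\ge2}\Big(1-\frac1k\Big)x^k.$$
We measure the epidemic and the strength of the links by
$$E(U)=\sum_{i\in U}L(v_i(U)),\qquad \chi=\max_i\sum_jw_{ij}^{3/2}.$$
One decision can change infection probabilities throughout the network. Its total effect on $E$ is nevertheless controlled by the risk of the deciding node alone.

**Proposition 2.** *Let $i\notin U$ and $\lambda=v_i(U+i)$. Then*
$$\max\Big\{L(\lambda),\;R(\lambda)-\tfrac12\chi\lambda^{3/2}\Big\}\le E(U+i)-E(U)\le R(\lambda).$$

### C. Decentralized algorithm

Nodes make $\alpha$-moves one at a time, in any order, and the epidemic settles between moves. A node needs to know only $q$, $\alpha$ and the infection probability it has, or would have, without protection.

**Theorem 1.** *Consider any network, and let $\alpha_0\ge1$ satisfy one of the following:*

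1. $\alpha_0=(3/q)^{1/5}$;
2. $\alpha_0q<1$ *and* $R(q/\alpha_0)\le L(\alpha_0q)$;
3. $\chi<\sqrt q$ *and* $\alpha_0=(1-\chi/\sqrt q)^{-1/4}$.

*Let $\alpha=(1+\eta)\alpha_0$ with $\eta\ge0$. Every $\alpha$-move strictly decreases*
$$\Phi(U)=R(q/\alpha)\,(N-|U|)+E(U).$$
*Hence the algorithm reaches an $\alpha$-equilibrium from every initial profile. If $\eta>0$ and all nodes are initially protected, it makes at most $N+N/(2\eta)$ moves.*

Condition 2 gives small factors at moderate prices. For $q=0.8$, the value used in the single-community simulations of [1], every network has a $1.08$-equilibrium, since $R(0.8/1.08)\approx1.51$ and $L(0.864)\approx1.61$. For $q=0.5$, the factor $1.25$ suffices.

On an unweighted graph with maximum degree $d$, we have $\chi=\tau^{3/2}d$. If $q$ is fixed and $\tau d$ stays bounded, condition 3 gives the factor $1+O(d^{-1/2})$ as $d\to\infty$.

## V. Game model on a ring network

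We first explain the idea informally. A node that drops protection at a small risk $a$ adds at most about $a^2/2$ to $E$. A node that buys protection at a small risk $b$ removes at least about $b^3/6$. The first bound is approached when little of the node's own infection returns to it, and the second when almost all of it returns.

To match Theorem 1, the same nodes must therefore drop protection with little feedback and buy it again with nearly critical feedback. We arrange this with an interval of unprotected nodes that travels around a ring. Links at many length scales build up the feedback of a node as the rear end of the interval approaches it.

### A. Construction

Fix $0<\varepsilon\le1/5$ and put $\rho=\varepsilon^{14}$. Let $D$ be the least integer with $(1-\rho^2)^D\le\varepsilon^4/2$, and set
$$T=2^D,\qquad \pi_l=(1-\rho^2)^{D-l},\qquad \omega_l=\rho\,\pi_l .$$
Then $\varepsilon^4/4\le\pi_0\le\varepsilon^4/2$ and $D\le1+\rho^{-2}\ln(2/\varepsilon^4)\le\varepsilon^{-30}$.

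The *ring* is a looped network $W$ with two nodes, $z_t$ and $y_t$, at each site $t\in\mathbb Z/4T\mathbb Z$. Its nonzero rates are as follows.

| Type | Endpoints | Rate |
|---|---|---|
| loop | $y_t$ and itself | $1-\varepsilon^4$ |
| feedback link of index $l=1,\dots,D$ | $z_t$ and $y_{t+T+1-2^l}$ | $\varepsilon^2\omega_l$ |
| trigger link | $z_{t+T}$ and each of $z_t$, $y_t$ | $\varepsilon$ |
| blocking link | any two nodes whose sites are at circular distance more than $T$ | $2$ |

Let the *window* $P_t$ consist of the nodes at sites $t,\dots,t+T$, and let $Q_t=P_t\setminus\{z_t,y_t\}$. For $0<\theta\le1$, we also use the rescaled matrix
$$W_\theta=(1-\theta)I+\theta W.$$

**Proposition 3.** *For the matrix $W_\theta$ and every site $t$:*

*(a) $v_u(\{u,u'\})\ge\theta/2$ if a blocking link joins $u$ and $u'$;*

*(b) $v_u(P_t)\le4\theta\varepsilon^3$ for all $u\in Q_t$;*

*(c) $v_u(Q_t+u)\ge0.9\,\theta\varepsilon^2$ for $u\in\{z_t,y_t\}$.*

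At suitable prices, (a) confines the unprotected nodes to a window, (b) makes them fill it, and (c) makes those at its first site buy protection.

### B. Removing the loops

Given any looped network $W$ on $V$ and a small $\tau>0$, we add a set $X$ of *relay* nodes in one of two ways. Relays are ordinary players, and all their links have rate $\tau$.

*Construction I.* Replace the loop at each node $i$ by $\lfloor w_{ii}/\tau^2\rfloor$ pendant relays, and keep the other links.

*Construction II.* Suppose that $r_i:=w_{ii}-\sum_{j\ne i}w_{ij}\ge0$ for all $i$. Delete all links and loops. Give each pair $\{i,j\}$ its own $\lfloor w_{ij}/\tau^2\rfloor$ relays adjacent to both nodes, and give each node $i$ another $\lfloor r_i/\tau^2\rfloor$ pendant relays. The result is an unweighted bipartite graph.

**Proposition 4.** *Suppose that the entries of $W$ are at most $2$ and each node has at most $d$ neighbors. Let $v'$ denote the infection probabilities after either construction. Every relay has $v'\le2\tau$ in every profile. There is a looped network $W^-\le W$, within $(d+1)\tau^2+4\tau$ of $W$ in each entry, such that*
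$$v_i^{W^-}(U)\le v_i'(U\cup X)\le v_i^W(U)\qquad(i\in U\subseteq V).$$

### C. The tight bound

**Theorem 2.** *Fix $q\le1/32$ and let $\alpha=\frac12q^{-1/5}$. There is a connected network, with link-dependent rates, that has no $\alpha$-equilibrium. Moreover, it is NP-hard to distinguish networks with a pure Nash equilibrium from networks with no $\alpha$-equilibrium.*

For $q>1/32$ we have $\frac12q^{-1/5}<1$. Theorems 1 and 2 therefore give our main result.

**Corollary 1.** *Over all undirected networks with symmetric link-dependent rates, and for all $0<C<H$,*
$$\frac12\Big(\frac HC\Big)^{1/5}\le\alpha^*(C/H)\le\Big(\frac{3H}{C}\Big)^{1/5}.$$

## VI. Game model on unweighted networks

The failure of equilibrium does not depend on unequal rates. Exact equilibria can fail at every price.

**Proposition 5.** *For every $q\in(0,1)$, some connected unweighted network has no pure Nash equilibrium.*

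When protection is cheap, the whole ring can be realized with a single spreading rate.

**Theorem 3.** *There is an absolute constant $K$ with the following property. Fix $\alpha\ge1$ and $q\le2^{-K\alpha^{60}}$. For every sufficiently small fixed $\tau>0$, some connected bipartite graph with spreading rate $\tau$ has no $\alpha$-equilibrium. Among bipartite graphs with this rate, it is NP-hard to distinguish those with a pure Nash equilibrium from those with no $\alpha$-equilibrium.*

## VII. Conclusions

The exact potential found in [1] for complete graphs has an approximate counterpart on every undirected network. With link-dependent rates, the tolerance that selfish nodes need in the worst case is of order $(H/C)^{1/5}$. Above this order, every sequence of updates stops. Below it, there may be no profile at which to stop.

Our lower-bound networks have size exponential in a power of $H/C$, and we do not know whether this is necessary. For unweighted graphs, the worst-case factor lies between the orders $(\log(H/C))^{1/60}$ and $(H/C)^{1/5}$, and its exact order is open. As in [1], all results concern NIMFA and not the exact Markov process.

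## Appendix

### A. Proofs for a general network

**Proposition 1.** Define $\mathcal T(x)_i=f((Wx)_i)$ on $U$ and $\mathcal T(x)_i=0$ elsewhere. This map is continuous and monotone. Its iterates from the indicator vector of $U$ decrease to a solution $v$ of (1). A subsolution satisfies $x\le\mathcal T(x)$, so it lies below every iterate and hence below $v$. Thus $v$ is the largest solution. It remains a subsolution when $U$ or $W$ increases, which gives monotonicity.

Let $x$ be a supersolution, and suppose that $s=\max_{j\in U}v_j/x_j>1$. At a maximizing node $i$,
$$\varphi(v_i)=\varphi(sx_i)>s\varphi(x_i)\ge s(Wx)_i\ge(Wv)_i,$$
which contradicts (1). Hence $v\le x$.

Finally, let $W_n\to W$. Every limit point of $v^{W_n}(U)$ is a fixed point of $\mathcal T$, so it is at most $v$. For $0<s<1$, we have $\varphi(sv_i)<s(Wv)_i$ wherever $v_i>0$. Thus $sv$ is a subsolution for $W_n$ when $n$ is large. Letting $s\to1$ proves continuity. ∎

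**Proposition 2.** Consider
$$F(x)=\tfrac12x^{\mathsf T}Wx-\sum_jG(x_j)$$
on the vectors in $[0,1)^V$ that vanish outside $U$. It attains its maximum, because $G(x)\to\infty$ as $x\to1$. By symmetry of $W$, we have $\partial_jF=(Wx)_j-\varphi(x_j)$, which is nonnegative when $x_j=0$. Every maximizer therefore solves (1). At a solution, $F(x)=\sum_jL(x_j)$, and $L$ is increasing. Hence
$$\max F=F(v(U))=E(U). \tag{2}$$

The bound $E(U+i)-E(U)\ge L(\lambda)$ follows from $v(U+i)\ge v(U)$.

Let $u=v(U)$, and let $u+h$ be the vector $v(U+i)$ with its $i$th coordinate set to zero. Then $h\ge0$, and equation (1) at node $i$ gives
$$E(U+i)=F(u+h)+\lambda\varphi(\lambda)-G(\lambda)=F(u+h)+R(\lambda).$$
Consequently,
$$E(U+i)-E(U)=R(\lambda)-\big[F(u)-F(u+h)\big]. \tag{3}$$
The bracket is nonnegative by (2), which proves the upper bound.

The bracket equals $\int_0^1g(s)\,ds$, where
$$g(s)=\sum_{j\in U}h_j\big[\varphi(u_j+sh_j)-(W(u+sh))_j\big].$$
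By (1), $g(0)=0$ and $g(1)=\lambda\sum_jw_{ij}h_j$. Since $u$ maximizes $F$, we have $g'(0)\ge0$. Since $\varphi''\ge2$, we have $g''\ge2\|h\|_3^3$. Thus $g(1)\ge\|h\|_3^3$, and Hölder's inequality gives
$$g(1)\le\lambda\chi^{2/3}\|h\|_3\le\lambda\chi^{2/3}g(1)^{1/3}.$$
So $g(1)\le\chi\lambda^{3/2}$. By convexity, $\int_0^1g\le g(1)/2$, and (3) gives the remaining bound. ∎

**Theorem 1.** Put $c=R(q/\alpha)$. By Proposition 2, an $\alpha$-move that drops protection raises $E$ by less than $c$, so it decreases $\Phi$. If $\alpha q\ge1$, no $\alpha$-move buys protection, and all claims follow. Assume $\alpha q<1$. We claim that an $\alpha$-move that buys protection lowers $E$ by more than $(1+\eta)^4c$.

First, condition 1 implies condition 2. Indeed, $a=q/\alpha_0$ and $b=\alpha_0q$ satisfy $a\le b<1$ and $a^2/2=b^3/6$, so a termwise comparison gives
$$R(a)=\frac{a^2}2\sum_{m\ge0}\frac{2(m+1)}{m+2}a^m\le\frac{b^3}6\sum_{m\ge0}\frac{3(m+1)}{m+3}b^m=L(b).$$

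The power series also show that $L(sx)\ge s^3L(x)$ and $R(sx)\ge s^2R(x)$ for $s\ge1$ and $sx<1$. The buyer has risk $\lambda>\alpha q$. Under condition 2, the decrease of $E$ is at least
$$L(\lambda)>L(\alpha q)\ge(1+\eta)^3R(q/\alpha_0)\ge(1+\eta)^5c.$$
Under condition 3, we use $R(\lambda)\ge\lambda^2/2$. The decrease is at least
$$R(\lambda)\big(1-\chi/\sqrt\lambda\big)>\alpha_0^{-4}R(\alpha q)\ge\alpha_0^{-4}\alpha^4c=(1+\eta)^4c.$$
This proves the claim. Hence every $\alpha$-move decreases $\Phi$, and the algorithm stops.

Suppose that it starts from $U=\emptyset$ and makes $m$ purchases. Protection is dropped at most $m+N$ times. As $E$ starts at zero and stays nonnegative, $m(1+\eta)^4c\le(m+N)c$. Thus $m\le N/(4\eta)$, and there are at most $N+2m$ moves. ∎

### B. Proofs for the ring network

**Proposition 3.** We have
$$\varphi(\theta x_u)-\theta x_u=\frac{\theta^2x_u^2}{1-\theta x_u},\qquad W_\theta(\theta x)-\theta x=\theta^2(Wx-x).$$
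So $\theta x$ is a subsolution for $W_\theta$ if
$$(Wx-x)_u\ge x_u\varphi(x_u)\quad\text{wherever }x_u>0. \tag{4}$$
It is a supersolution on its support if
$$(Wx-x)_u\le x_u^2\quad\text{wherever }x_u>0. \tag{5}$$
The vector equal to $1/2$ at the two ends of a link of rate $2$, and zero elsewhere, satisfies (4). This proves (a). For (b) and (c), we may take $t=0$ by rotation.

*The links inside $P_0$.* There are no blocking links, and the only trigger links join $z_T$ to $z_0$ and $y_0$. A feedback link of index $l$ joins $z_r$ and $y_{T-s}$ exactly when
$$r+s=2^l-1. \tag{6}$$
In particular, $z_T$ and $y_0$ have no feedback links inside $P_0$.

For $0\le r<T$, define the *rank* of both $z_r$ and $y_{T-r}$ as the least $k\ge0$ with $r<2^k$. Solve (6) for $s$ when $r$ has rank $k$:

- if $l<k$, then $s<0$;
- if $l=k$, then $0\le s<2^{k-1}$;
- if $l>k$, then $2^{l-1}\le s<2^l$.

Thus a node of rank $k$ has one *child* of each rank $l>k$, joined to it by a link of index $l$. If $k\ge1$, its only other feedback neighbor is a *parent* of smaller rank, joined by a link of index $k$. The feedback links therefore form two trees, rooted at $z_0$ and $y_T$, which cover $P_0\setminus\{z_T,y_0\}$.

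*Test vectors on a tree.* For $\mu\ge0$, define
$$p_D=1+\mu,\qquad p_{l-1}=p_l-\omega_l^2/p_l.$$
For $\mu=0$, this gives $p_l=\pi_l$. In general, $e_l=p_l-\pi_l$ satisfies $e_D=\mu$ and $e_{l-1}=e_l(1+\rho^2\pi_l/p_l)$. By downward induction,
$$p_l\ge\pi_l,\qquad p_0\le\pi_0+\mu(1+\rho^2)^D\le\pi_0+\mu/\pi_0. \tag{7}$$

On either tree, let $\xi=1$ at the root, and give a child of rank $l$ the value of its parent multiplied by $\omega_l/p_l$. Then $0<\xi_u\le\rho$ away from the root.

Let $S_u$ be the sum of $\omega_l\xi_{u'}$ over the tree neighbors $u'$ of $u$, where $l$ is the index of the link. If $u$ has rank $k$, its children contribute
$$\xi_u\sum_{l>k}\omega_l^2/p_l=(1+\mu-p_k)\xi_u.$$
Its parent, if any, contributes $p_k\xi_u$. Hence $S_u=(1+\mu)\xi_u$ away from the root, and $S_u=1+\mu-p_0$ at the root.

For an amplitude $Y>0$, put $x_u=Y\xi_u$ at the $z$-nodes of the tree and $x_u=Y\xi_u/\varepsilon^2$ at its $y$-nodes. Let $\kappa_u=1$ at $z$-nodes and $\kappa_u=\varepsilon^4$ at $y$-nodes. Counting only loops and feedback links, we obtain
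$$(Wx-x)_u=\begin{cases}\kappa_u\,\mu\,x_u&\text{away from the root},\\ \kappa_u(\mu-p_0)\,x_u&\text{at the root}.\end{cases} \tag{8}$$

*Part (b).* Take $\mu=0$, with amplitude $2\varepsilon^2$ on the tree of $z_0$ and amplitude $\varepsilon^5$ on the tree of $y_T$. Set $x_{y_0}=2\varepsilon^2$ and $x_{z_T}=4\varepsilon^3$. This vector is positive on $P_0$.

By (8), $(Wx-x)_u\le0$ at every tree node other than $z_0$. At $z_T$, we have $(Wx)_{z_T}=4\varepsilon^3=x_{z_T}$. At $u\in\{z_0,y_0\}$, the trigger link contributes $4\varepsilon^4=x_u^2$, and the rest of $(Wx-x)_u$ is negative. So (5) holds.

On $Q_0$, the vector equals $4\varepsilon^3$ at $z_T$, equals $\varepsilon^3$ at $y_T$, and is at most $2\rho$ elsewhere. Proposition 1 gives (b).

*Part (c).* Let $Y=0.9\varepsilon^2$. For $u=y_0$, set $x_{y_0}=Y$. For $u=z_0$, use the test vector on the tree of $z_0$ with amplitude $Y$ and $\mu=\varepsilon^8/8$. Then $p_0\le\varepsilon^4$ by (7). In both cases, set $x_{z_T}=f(\varepsilon Y)$ and all other coordinates to zero. The support lies in $Q_0+u$.

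At $z_T$, (4) holds with equality. A non-root tree node has value at most $\rho$, and
$$\varphi(\rho)\le2\varepsilon^{14}\le\varepsilon^{12}/8=\varepsilon^4\mu,$$
so (4) follows there from (8). At $u$, since $\varepsilon\le1/5$,
$$(Wx-x)_u\ge Y\Big(\frac{\varepsilon^2}{1+\varepsilon Y}-\varepsilon^4\Big)\ge0.95\,\varepsilon^2Y\ge Y\varphi(Y).$$
Thus $\theta x$ is a subsolution, and (c) follows. ∎

**Proposition 4.** For a relay $h$, let $\sigma_h(x)\le2$ be the sum of $x$ over its one or two neighbors. If it is unprotected, its steady-state value is $f(\tau\sigma_h)$, and
$$\frac{\tau\sigma_h}{1+2\tau}\le f(\tau\sigma_h)\le\tau\sigma_h\le2\tau. \tag{9}$$
Define $(\widetilde Wx)_i$ as the contribution of the retained links plus $\tau^2\sum_{h\sim i}\sigma_h(x)$. The matrix $\widetilde W$ is symmetric and nonnegative. It differs from $W$ only through rounding down, by at most $(d+1)\tau^2$ per entry. Put $W^-=\widetilde W/(1+2\tau)$, which loses at most another $4\tau$ per entry.

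By (9), the restriction of $v'(U\cup X)$ to $V$ is a subsolution for $W$. Also by (9), the vector $v^{W^-}(U)$, extended by the values $f(\tau\sigma_h)$, is a subsolution in the new network. Proposition 1 gives both inequalities. ∎

**Theorems 2 and 3.** We choose $\varepsilon\le1/5$ and $\theta\le1$ such that
$$4\theta\varepsilon^3<q/\alpha,\qquad \alpha q<0.9\,\theta\varepsilon^2. \tag{10}$$

For Theorem 2, take $\theta=1$ and $\varepsilon=\frac34q^{2/5}\le\frac3{16}$. Then (10) reduces to $\frac{27}{16}<2$ and $\frac12<\frac{81}{160}$. We may perturb $\varepsilon$ to a rational number, so that all rates of the ring are rational.

For Theorem 3, take $\varepsilon=1/(5\alpha^2)$ and $\theta=30\alpha^5q$. Then $q/\alpha=\frac{25}6\theta\varepsilon^3$ and $\alpha q=\frac56\theta\varepsilon^2$, so (10) holds. Since $D\le(5\alpha^2)^{30}$, a large enough $K$ ensures $\theta\le1/(51T)$.

*The network.* Satisfiability is NP-complete for formulas with at most three literals per clause and at most three occurrences of each variable [14]. Given such a formula, build a looped network $W$ as follows.

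- For each variable, create two literal nodes joined by a blocking link.
- For each clause, create a copy of the ring, and join all its nodes to the literal nodes of that clause by blocking links.

Every node has at most $25T$ neighbors, and all rates are at most $2$. Proposition 3(a) holds for the new blocking links by the same proof.

For Theorem 2, apply Construction I to $W_\theta=W$. For Theorem 3, apply Construction II to $W_\theta$, which is allowed because $1-\theta\ge50T\theta$.

Parts (a) and (c) of Proposition 3 concern principal submatrices from a finite list that does not depend on the formula. By (10), both lower bounds exceed $\alpha q$. By Proposition 4 and continuity, every sufficiently small $\tau$, independently of the formula, has two properties:

- $2\tau<q/\alpha$;
- when all relays are unprotected, the infection probabilities in (a) and (c) still exceed $\alpha q$ in the new network.

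Fix such a $\tau$, rational in the case of Theorem 2. The new network has size linear in that of the formula.

*An $\alpha$-equilibrium gives a satisfying assignment.* Since $2\tau<q/\alpha$, all relays are unprotected in an $\alpha$-equilibrium. Write it as $U\cup X$. By (a) and monotonicity, no blocking link has both ends in $U$. In particular, $U$ contains no complementary literals.

Suppose that some clause has no literal node in $U$, and let $U_0$ be the part of $U$ in its ring. No link of $W_\theta$ joins this ring to $U\setminus U_0$. So Proposition 4 gives, for each node $u$ of the ring,
$$v'_u\big((U+u)\cup X\big)\le v_u^{W_\theta}(U_0+u). \tag{11}$$
If $U_0$ were empty, then by (b), (10) and (11) any ring node would have an $\alpha$-move. So $U_0\ne\emptyset$.

The sites that meet $U_0$ have pairwise circular distances at most $T$. Take one of them as the origin and represent all of them in $[-T,T]$. The largest and smallest differ by at most $2T$. Their difference therefore equals their circular distance, and is at most $T$. Hence $U_0\subseteq P_t$ for a site $t$ that contains some $u\in U_0$.

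If some $u'\in Q_t$ were protected, (b) and (11) would bound its risk after dropping protection by $4\theta\varepsilon^3<q/\alpha$. Therefore $Q_t+u\subseteq U_0$. By (c) and monotonicity, the risk of $u$ then exceeds $\alpha q$, a contradiction.

Thus every clause has a literal in $U$, and the formula is satisfiable. Applied to a single ring without literal nodes, the same argument shows that this network has no $\alpha$-equilibrium. It is connected for small $\tau$, because the blocking links connect the ring. This proves both nonexistence statements.

*A satisfying assignment gives an exact equilibrium.* Leave exactly the true literal nodes and the relays unprotected. On the true literals, $W_\theta$ restricts to $(1-\theta)I$, whose steady state is zero. By Proposition 4, these nodes have zero risk, and hence so do the relays.

In $W$, every protected node has a blocking link to a true literal. Dropping protection would give it a risk above $\alpha q\ge q$. The profile is therefore a pure Nash equilibrium. ∎

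### C. Proof for exact equilibria on unweighted networks

**Proposition 5.** Take three hubs, indexed modulo $3$. From each hub $i$ to hub $i+1$, place $m$ disjoint connectors. A connector consists of one node adjacent to hub $i$, and two nodes adjacent to both that node and hub $i+1$. Connector nodes have risk at most $3\tau$. For $\tau<q/3$ they are unprotected in any equilibrium, and we keep them so.

Suppose that the two hubs of a connector have infection probabilities $s/\tau$ and $t/\tau$. Let $A(s,t)$ be the value at its first node and $B(s,t)$ the value at the other two. Then
$$A=f(s+2\tau B),\qquad B=f(t+\tau A).$$
For small $\tau$, the connector equations have a unique nonnegative solution by contraction. It is analytic in $(s,t,\tau)$ near the origin by the implicit function theorem.

Let hubs $1$ and $2$ be unprotected and hub $3$ protected. If $v_1=v_2=s/\tau$, subtracting their equations (1) gives
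$$\Gamma(s,\tau):=A(s,s)-A(s,0)-2B(s,s)+2B(0,s)=0.$$
The parts of $A$ and $B$ that are linear in $(s,t)$ are $(s+2\tau t)/(1-2\tau^2)$ and $(t+\tau s)/(1-2\tau^2)$. They cancel in $\Gamma$, so $s^2$ divides $\Gamma$. Expanding in $\tau$ instead,
$$A=f(s)+2\tau f'(s)f(t)+\tau^2\big[2f'(s)f'(t)f(s)+2f''(s)f(t)^2\big]+O(\tau^3),$$
$$B=f(t)+\tau f'(t)f(s)+\tau^2\big[2f'(s)f'(t)f(t)+\tfrac12f''(t)f(s)^2\big]+O(\tau^3).$$
With all functions evaluated at $s$, this gives
$$\Gamma=\tau^2\big[2ff'(1-f')+f^2f''\big]+O(\tau^3).$$
The bracket is $2s^2+O(s^3)$. As $\Gamma$ is analytic and divisible by $s^2$, it equals $s^2\tau^2(2+O(s+\tau))$. So there is $0<\tau_0<q/3$, independent of $m$, such that $v_1=v_2>0$ is impossible for $0<\tau\le\tau_0$.

The risk of the center of a star tends to $1$ with its number of leaves. By monotonicity, we can therefore choose $m$ so that $v_1,v_2>q$ at $\tau=\tau_0$. Both vanish at $\tau=0$. By continuity, some $\tau\in(0,\tau_0)$ gives $v_1+v_2=2q$. One of the two values is then above $q$ and the other is below $q$.

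By rotation and monotonicity, any two unprotected hubs include one with risk above $q$. In an equilibrium, the unprotected hubs would thus form a subset of $\{i\}$ for some $i$. Hub $i$ has the higher risk in one of the two pairs that contain it. The other hub of that pair is protected, and would have risk below $q$ without protection. Hence there is no pure Nash equilibrium. ∎
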